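Claude

*Autonomous unpublished manuscript*

Research Article

# Margin and Conditioning Limits of 1-Bit Compressed Sensing in Exact Support Recovery

## Abstract

Stability bounds for 1-bit compressed sensing (CS) involve a sufficiently small margin, a Robinson constant, and the norm of a pseudoinverse. This paper studies how good these quantities can be when supports are to be recovered. Let $A$ be a real $m\times n$ matrix with entries bounded by one, where $m<n$, $m$ is large, and $k\ge\log^{10}m$. If the three-valued signs of $Ax$ determine the support of every $k$-sparse $x$, then some measurement vector is produced by $k$-sparse unit vectors only with margin $\exp(-\Omega(k\log k/\log m))$. The exponent is optimal up to a constant for $k\le m^{1/200}$ and $n\le k^2m$. Corresponding lower bounds hold for the Robinson constant and, under full row rank, for the pseudoinverse, whenever the $l_1$-problem recovers all supports with a positive noise level or without linear measurements. In these settings, a full-row-rank matrix with polynomial condition number cannot save a single measurement once $k\ge\log^{10}n$ and $n$ is large.

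## 1. Introduction

Classical compressed sensing (CS) reconstructs a sparse vector $x\in\mathbb R^n$ from $m<n$ linear measurements by solving

$$\min\|z\|_1\quad\text{s.t. } Az=Ax. \tag{1}$$

Well-conditioned random matrices are suitable for this purpose [1, 2]. In 1-bit CS [3], only $y=\operatorname{sign}(Ax)\in\{1,-1,0\}^m$ is recorded. The magnitude of $x$ is lost, but its support and sign may still be recovered exactly.

Lian, Zhou, Tang, and Sun [4] studied a model that also contains noisy linear measurements, given by $B\in\mathbb R^{l\times n}$, $b\in\mathbb R^l$, and $\varepsilon>0$. For a margin $\alpha>0$, put

$$F_\alpha(y):=\{z:\ y_rA_rz\ge\alpha\text{ if }y_r\ne0,\ \ A_rz=0\text{ if }y_r=0\}, \tag{2}$$

where $A_r$ is the $r$th row of $A$. Their $\alpha$-problem is

$$\min\|z\|_1\quad\text{s.t. } z\in F_\alpha(y),\quad \|b-Bz\|_2\le\varepsilon. \tag{3}$$

We allow $l=0$, in which case (3) is the 1-bit basis pursuit of Zhao and Xu [5]. Extending the method of [6], the authors of [4] derive an error bound from a restricted weak range space property. The bound assumes that $C=(A^T,B^T)^T$ has full row rank and that $\alpha$ is sufficiently small. It depends on a Robinson constant $\gamma$ and on

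$$c:=\|(CC^T)^{-1}C\|_{\infty\to1}. \tag{4}$$

The sizes of $\alpha$, $\gamma$, and $c$ are not estimated there. One would like to choose $A$ so that $1/\alpha$, $\gamma$, and $c$ are polynomial in the dimensions and (3) returns the correct support.

The known lower bounds do not exclude this. Acharya, Bhattacharyya, and Kamath [7] showed that $O(k^2\log n)$ signs suffice for support recovery by a combinatorial decoder, and that this is optimal up to a factor $\log k$. Later bounds treat approximate supports [8], approximately sparse signals [9], and $l_1$-margin maximization with Gaussian matrices [10]. Exponentially small margins are known for particular sign matrices [11, 12]. A related quantity in linear programming is the circuit imbalance [13]. It is at least of order $n/m^4$ for every matrix with noncollinear columns [14], and it is exponential for certain specific formulations [15]. To our knowledge, no superpolynomial bound was known that applies to every support-determining matrix with $m<n$.

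This paper proves such a bound. For large $m<n$ and $k\ge\log^{10}m$, the margin of every support-determining matrix is at most $\exp(-\Omega(k\log k/\log m))$ (Theorem 1). This is $2^{-\Omega(k)}$ when $m$ is polynomial in $k$, whereas the identity matrix has margin $1/k$. If (3) recovers supports, then $\gamma$ and $c$ are correspondingly large (Theorem 2). An example shows that the exponent of the margin is optimal for $k\le m^{1/200}$ and $n\le k^2m$ (Theorem 3).

The proof joins many small amplifying configurations in series. Each consists of parallel paths between a row and a column, a classical obstruction to total unimodularity [16]. We find these paths by a counting argument of Janzer [17].

Throughout, logarithms are natural unless a base is shown, and $A$ is normalized by $\max_{r,j}|A_{rj}|=1$. A vector is $k$-sparse if it has at most $k$ nonzero entries, and $e_j$ is the $j$th unit vector. Rows and columns are identified with their indices. For a column $j$ and a set $T$ of columns, write

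$$N(j):=\{r:A_{rj}\ne0\},\qquad N(T):=\bigcup_{j\in T}N(j).$$

A row *avoids* $T$ if it is not in $N(T)$. The *support graph* of $A$ is the bipartite graph joining $r$ and $j$ when $A_{rj}\neq0$. For a full-row-rank matrix, $\operatorname{cond}(A):=\sigma_{\max}(A)/\sigma_{\min}(A)$.

## 2. Reformulation and Scaling of the Sign Constraints

This section reduces the margin to the growth of entries under Gaussian elimination.

**Definition 1** (margin). The matrix $A$ *determines supports of order $k$* if any two $k$-sparse vectors with the same sign measurements have the same support. Its *margin* $\alpha_k(A)$ is the supremum of those $\alpha$ for which, for every nonzero $k$-sparse $x$, the set $F_\alpha(\operatorname{sign}(Ax))$ contains a $k$-sparse $z$ with $\|z\|_1\le1$.

The vector $z$ may differ from $x$. A small margin therefore means that all sparse vectors consistent with some measurement vector are poorly separated.

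In the rest of this section, $A$ determines supports of order $k\ge4$, and $m<n$.

**Lemma 1** (see [7], proof of Theorem 4). *If $|T|\le k-1$ and $j\notin T$, then some row of $N(j)$ avoids $T$. Consequently, $k\le m$.*

**Proof.** Suppose that $N(j)\subseteq N(T)$. Choose $x$ supported on $T$ with $A_rx\ne0$ for all $r\in N(T)$. For small $t\ne0$, the vectors $x$ and $x+te_j$ have the same measurements, a contradiction. If $k>m$, then each of any $m+1$ columns would have a row avoiding the other $m$, which is impossible. ∎

**Definition 2** (pivot sequence). A sequence $(r_1,j_1),\dots,(r_s,j_s)$ is a *pivot sequence* if, for every $a$, the row $r_a$ belongs to $N(j_a)$ and avoids $\{j_1,\dots,j_{a-1}\}$.

Every subsequence of a pivot sequence is a pivot sequence. A pivot $(r,j)$ acts linearly on row vectors by

$$E_{r,j}f:=f-\frac{f_j}{A_{rj}}A_r.$$

Define

$$\Gamma:=\max\|E_{r_s,j_s}\cdots E_{r_1,j_1}e_j\|_\infty\ge1, \tag{5}$$

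where the maximum is over all columns $j$ and all pivot sequences of length $0\le s\le k-1$.

Fix a pivot sequence and a nonpivot column $j'$. The matrix $(A_{r_aj_b})$ is triangular and nonsingular. Hence there is a unique vector $x$ with

$$\operatorname{supp}(x)\subseteq\{j_1,\dots,j_s,j'\},\qquad x_{j'}=1,\qquad A_{r_a}x=0\quad(1\le a\le s). \tag{6}$$

The vector $f=E_{r_s,j_s}\cdots E_{r_1,j_1}e_j$ vanishes on the pivot columns and differs from $e_j$ by a combination of pivot rows. Therefore

$$f_{j'}=\langle f,x\rangle=x_j. \tag{7}$$

**Lemma 2.** *There is a nonzero $k$-sparse $x$ such that, for every $\alpha>0$, all $k$-sparse $z\in F_\alpha(\operatorname{sign}(Ax))$ satisfy $\|z\|_\infty\ge\alpha\Gamma$. In particular, $\alpha_k(A)\le1/\Gamma$.*

**Proof.** By (5) and (7), some $x$ of the form (6) has $\|x\|_\infty\ge\Gamma$. A vector $z$ as in the statement has the support of $x$ and is annihilated by the pivot rows. Thus $z=z_{j'}x$. By Lemma 1, some row $r$ meets $\operatorname{supp}(x)$ exactly in $j'$. Then $\alpha\le|A_rz|\le|z_{j'}|$. ∎

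A nonempty pivot sequence with first column $j$, together with a nonpivot column $j'$, is called a *link* from $j$ to $j'$. Its *gain* is $|x_j|$, with $x$ given by (6). A link consisting of one pivot $(r,j)$ has gain $|A_{rj'}|/|A_{rj}|$.

When links are concatenated, earlier rows may meet later columns, so the gains need not multiply. The next lemma removes this interference at the cost of a factor two per link.

**Lemma 3.** *Suppose that $t$ links with gains $g_1,\dots,g_t$, each starting where the preceding one ends, concatenate to a pivot sequence of length at most $k-1$. Then $g_1\cdots g_t\le2^t\Gamma$.*

**Proof.** Let the $i$th link go from $j$ to $j'$. Let $E_i$ be its first elimination and $D_i$ the product of the remaining ones. We have $(E_i-I)f=f_j(E_i-I)e_j$ and $D_ie_j=e_j$. Hence

$$D_i(E_i-I)f=f_j\,(D_iE_ie_j-e_j).$$

By (7), the $j'$th entry of this vector has modulus $g_i|f_j|$. If the first link starts at $j_0$, it follows that

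$$D_t(E_t-I)\cdots D_1(E_1-I)e_{j_0}$$

has an entry of modulus $g_1\cdots g_t$. Expanding the product gives $2^t$ terms. Each comes, up to sign, from a pivot subsequence and has $l_\infty$-norm at most $\Gamma$. ∎

The nonzero entries of $A$ may have very different sizes. We next rescale the columns so that many entries in a common row become comparable. This is a variant, resistant to the deletion of rows, of the rescaling by potentials used in [13]. Put $h:=\lfloor k/4\rfloor$.

**Lemma 4.** *Suppose that $\Gamma\le2^h$. For each column $j$, there are a number $\phi_j\in[1,\Gamma]$ and a set $T_j$ of at most $h$ other columns such that*

$$|A_{rj'}|\phi_{j'}\le4|A_{rj}|\phi_j\quad\text{for all } j'\ne j\text{ and all } r\in N^*(j):=N(j)\setminus N(T_j). \tag{8}$$

**Proof.** Put $V_0(j)=1$ and

$$V_{s+1}(j)=\max\Big\{1,\ \min_{|T|\le h,\ j\notin T}\ \ \max_{r\in N(j)\setminus N(T),\ j'\ne j}\frac{|A_{rj'}|}{4|A_{rj}|}V_s(j')\Big\}. \tag{9}$$

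By induction, $V_s(j)$ is nondecreasing in $s$. We claim that $V_s(j)\le\Gamma$.

Start from $j_0=j$. As long as $V_{s-a}(j_a)>1$, apply (9) with $T$ consisting of the last $\min\{a,h\}$ columns preceding $j_a$. This gives a row $r\in N(j_a)$ avoiding $T$ and a column $j_{a+1}\ne j_a$ such that

$$V_{s-a}(j_a)\le\frac{g_a}{4}V_{s-a-1}(j_{a+1}),\qquad g_a=\frac{|A_{rj_{a+1}}|}{|A_{rj_a}|}>0.$$

Since $r$ meets $j_{a+1}$, this column is not in $T$, so the next step is legitimate. The process stops after at most $s$ steps and gives $V_s(j)\le\prod_a(g_a/4)$.

Any $h$ or fewer consecutive steps form a pivot sequence. By Lemma 3, each full block of $h$ steps contributes at most $2^{-h}\Gamma\le1$ to the product. The last incomplete block contributes at most $\Gamma$. This proves the claim.

Let $\phi_j=\lim_sV_s(j)$. Pass to the limit in (9), and take $T_j$ to be a minimizing set. ∎

## 3. Margin Analysis

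To obtain links of large gain, we look for an induced subgraph with many parallel paths. It will be sampled from a weighted graph of the following kind.

**Definition 3** (spread graph). Let $G$ be a nonempty subgraph of the support graph, with positive edge weights $w$ and no isolated vertices. Put $P(u,v)=w(u,v)/\sum_{v'}w(u,v')$ and $P(u,U)=\sum_{v\in U}P(u,v)$. We call $G$ *$\theta$-spread* if

$$P(u,v)\le\theta,\qquad P(j,N(j'))\le\theta \tag{10}$$

for all vertices $u,v$ of $G$, all columns $j$ of $G$, and all columns $j'\ne j$ of $A$.

Let $G$ be $\theta$-spread with $\nu$ vertices, and let $q\ge3$ be odd. The matrix $W(u,v):=\sqrt{P(u,v)P(v,u)}$ is symmetric and similar to $P$, so it has eigenvalue one. Give each closed walk $(v_a)_{a\in\mathbb Z/2q\mathbb Z}$ the probability

$$\frac{1}{\operatorname{tr}W^{2q}}\prod_aW(v_a,v_{a+1}). \tag{11}$$

This law is invariant under rotations and reflections. The following estimate is a weighted form of Janzer's argument [17]; weighted forms also appear in [18].

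**Lemma 5.** *Let $1\le a\le q$, and let $U$ be a set determined by $v_0,\dots,v_{a-1}$ with $P(v_{a-1},U)\le\theta$. Then*

$$\Pr(v_a\in U)\le\delta:=(\theta\nu^{1/q})^{1/2}.$$

**Proof.** Fix the segment $v_{a-q},\dots,v_{a-1}$, which determines $U$. Call its endpoints $u$ and $u'$. By the Cauchy–Schwarz inequality, its completions with $v_a\in U$ have total weight

$$\sum_{v\in U}W(u',v)W^q(v,u)\le\sqrt\theta\,\Big(\sum_vP(v,u')W^q(v,u)^2\Big)^{1/2}.$$

The segments from $u$ to $u'$ have total weight $W^{q-1}(u,u')$. Sum over $u,u'$, apply Cauchy–Schwarz again, and use $\sum_{u'}P(v,u')=1$. This gives

$$\Pr(v_a\in U)\le\Big(\theta\,\frac{\operatorname{tr}W^{2q-2}}{\operatorname{tr}W^{2q}}\Big)^{1/2}.$$

Hölder's inequality yields $\operatorname{tr}W^{2q-2}\le\nu^{1/q}(\operatorname{tr}W^{2q})^{1-1/q}$, and $\operatorname{tr}W^{2q}\ge1$. ∎

For a positive integer $L$, let $H$ be the following graph. It has *hubs* $u_0,\dots,u_{8L}$. Each two consecutive hubs are joined by a *bundle* of eight paths of length $q$, and all these paths are internally disjoint. The number of vertices satisfies $L\le|H|\le64Lq$.

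**Lemma 6.** *Assign to every column $j$ of $G$ a set $Q_j$ of at most $L$ other columns of $A$. If $6(64Lq)^2\delta<1/2$, then $G$ contains a copy of $H$ with the following properties:*

*(i) it is an induced subgraph of the support graph;*

*(ii) its two end hubs are columns;*

*(iii) all its rows avoid $Q_j$ for each end hub $j$.*

**Proof.** Sample the hubs as a stationary Markov chain in which a consecutive pair has law $W^q(u,v)^2/\operatorname{tr}W^{2q}$. Given the hubs, sample all paths independently, with probability proportional to the product of their $W$-weights. Any two paths of one bundle then form a closed walk with law (11). Write $v(\xi)$ for the image of $\xi\in H$.

We claim that for any distinct $\xi,\xi'\in H$, there is a neighbor $\xi^-$ of $\xi$ such that

$$\Pr(v(\xi)\in U)\le\delta \tag{12}$$

whenever $U$ is determined by $v(\xi')$ and $v(\xi^-)$ and satisfies $P(v(\xi^-),U)\le\theta$.

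If $\xi$ and $\xi'$ lie in one bundle, they lie on a cycle formed by two of its paths. Rotate and reflect this cycle so that $\xi'$ has position $0$ and $\xi$ has position $a\in[1,q]$. Lemma 5 applies with $\xi^-$ at position $a-1$.

Otherwise, choose a bundle containing $\xi$ whose hub $u$ on the side of $\xi'$ is different from $\xi$. Given $v(u)$, this bundle is independent of $v(\xi')$. Number a path through $\xi$ starting from $u$, and let $\xi^-$ precede $\xi$. For each value of $v(u)$, replace $v(\xi')$ by a value that maximizes the conditional probability of the event. Lemma 5 now proves (12).

For every ordered pair $(\xi,\xi')$, consider the target $\tau=v(\xi')$. If $\xi'$ is an end hub mapped to a column, also consider each target $\tau\in Q_{v(\xi')}$. For each target, declare two events bad:

(a) $v(\xi)=\tau$;

(b) $\tau$ is a column, $v(\xi)\in N(\tau)$, and $v(\xi^-)\ne\tau$.

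By (10) and (12), each bad event has probability at most $\delta$. There are at most $2|H|^2+4L|H|\le6|H|^2$ of them. Moreover, $v(u_0)$ is a column with probability $1/2$. Hence some outcome has no bad event and satisfies (ii).

In this outcome, the exclusion of (a) makes $v$ injective. If a row $v(\xi)$ meets a column $v(\xi')$, the exclusion of (b) gives $\xi'=\xi^-$. This proves (i).

Finally, suppose that a row $v(\xi)$ meets $\tau\in Q_{v(\xi')}$ for an end hub $\xi'$. Then $v(\xi^-)=\tau$. This is a bad event of type (a) if $\xi^-\ne\xi'$, and it contradicts $j\notin Q_j$ if $\xi^-=\xi'$. This proves (iii). ∎

We can now prove the main result.

**Theorem 1.** *There are absolute constants $\beta>0$ and $m_0$ with the following property. Let $m_0\le m<n$ and $k\ge\log^{10}m$. If $A\in\mathbb R^{m\times n}$ determines supports of order $k$, then*

$$\frac1{\alpha_k(A)}\ \ge\ \Gamma\ \ge\ \Lambda:=\exp\Big(\beta\,\frac{k\log k}{\log m}\Big). \tag{13}$$

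**Proof.** The first inequality is Lemma 2. Since $k\le m$, the second is immediate if $\Gamma>2^h$. We may thus use the numbers $\phi_j$ and the sets $N^*(j)$ of Lemma 4. Write $N^*(X)=\bigcup_{j\in X}N^*(j)$.

Define the *score* of a link from $j$ to $j'$ with gain $g$ to be $g\phi_{j'}/(2\phi_j)$. For links as in Lemma 3,

$$\text{the product of the scores is at most }\Gamma^2. \tag{14}$$

Let $L=\lceil\log_2(m+1)\rceil$, and let $q$ be the least odd integer with $q\ge10\log(2m+1)/\log k$. Then $q=O(\log m/\log k)$, and $65Lq\le h$ for large $m$.

Since $m<n$, there is an inclusion-minimal set $X$ of columns with $|N^*(X)|<|X|$. Minimality gives $|X|\le m+1$. For nonempty $R\subseteq N^*(X)$, let $X(R)$ consist of the $j\in X$ with $N^*(j)\cap R\ne\emptyset$. Applying minimality to $X\setminus X(R)$ gives

$$|X|-|X(R)|\le|N^*(X)|-|R|<|X|-|R|.$$

Therefore

$$|X(R)|>|R|. \tag{15}$$

Suppose that we have a pivot sequence with column set $T$, where $|T|\le h$, and a current column $j_0\in X\setminus T$. Steps 1–3 append links starting at $j_0$. These links use at most $65Lq$ pivots, end at a nonpivot column of $X$, and have scores with product at least $2^L$. Step 4 repeats this extension.

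*Step 1. Reaching a set of columns with few rows.* A *route* is a sequence $j_0,r_1,j_1,\dots,r_s,j_s$ such that, for $1\le a\le s$,

$$j_a\in X\setminus\{j_{a-1}\},\qquad r_a\in N^*(j_{a-1})\cap N^*(j_a),\qquad r_a\text{ avoids }T\cup\{j_0,\dots,j_{a-2}\}.$$

Its columns are distinct and lie outside $T$. The pivots $(r_a,j_{a-1})$ extend the given sequence. Each is a link from $j_{a-1}$ to $j_a$ with score at least $1/8$, by (8) applied at $j_a$.

Let $X_s$ be the set of endpoints of routes with at most $s$ steps. Since $|X_0|=1$ and $|X|\le2^L$, some $s<L$ satisfies $|X_{s+1}|\le2|X_s|$. Put $Y=X_s$. For each $j\in Y$, fix a route to $j$ with at most $s$ steps, and let $Q_j$ be its set of columns before $j$. Define

$$R_j:=N^*(j)\setminus N(T\cup Q_j),\qquad R:=\bigcup_{j\in Y}R_j.$$

We have $|T_j\cup T\cup Q_j|+h\le3h+L-1\le k-1$. By Lemma 1, the set $R_j$ is nonempty and cannot be covered by the supports of $h$ columns other than $j$. Also $X(R)\subseteq X_{s+1}$, so (15) gives $|R|\le2|Y|$.

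*Step 2. Constructing a spread graph.* For each $j\in Y$, there is a probability distribution $p_j$ on $R_j$ with

$$p_j(N(j'))\le\theta_0:=\frac{\log m}{h}\quad\text{for every column }j'\ne j. \tag{16}$$

This is the usual comparison of integral and fractional covers [19]. Indeed, otherwise the minimax theorem gives a random column $j'\ne j$ that meets each row of $R_j$ with probability greater than $\theta_0$. Since $m(1-\theta_0)^h<1$, some $h$ such columns would cover $R_j$, contrary to Step 1.

By (15), every row of $R_j$ meets another column. Thus (16) also gives $p_j(r)\le\theta_0$.

Give the edge $(j,r)$ weight $p_j(r)$. The resulting graph on $Y\cup R$ has total weight $|Y|$ and at most $3|Y|$ vertices. Successively delete vertices of weighted degree less than $1/3$. This cannot remove all the weight. The remaining graph $G$ is $3\theta_0$-spread and has at most $2m+1$ vertices.

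Our choice of $q$ gives $\delta=O(k^{-9/20}\sqrt{\log m})$. Since $k\ge\log^{10}m$,

$$(Lq)^2\delta=O\Big(\frac{\log^{9/2}m}{k^{9/20}\log^2k}\Big)=O\Big(\frac1{\log^2k}\Big).$$

For large $m$, Lemma 6 therefore provides a copy of $H$ in $G$. Its hubs alternate between columns and rows because $q$ is odd.

*Step 3. Calculating the gains in $H$.* Consider a path of $H$ between a row hub $r$ and a column hub $j$. Let $x$ be supported on the columns of $H$ and annihilated by the interior rows of this path. Since $H$ is induced, the entries of $x$ along the path are fixed nonzero multiples of $x_j$. The path thus contributes $\lambda x_j$ to $A_rx$, where $\lambda\ne0$ depends only on the path.

Let $j,j'$ be consecutive column hubs, with the row hub $r$ between them. Let $\mu$ and $\mu'$ be the least values of $|\lambda|$ in the bundles from $r$ to $j$ and to $j'$. Select a path attaining $\mu$, and select four paths from $r$ to $j'$ whose coefficients $\lambda$ have the same sign.

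Traverse the first path from $j$ to $r$, and then each of the other four from $r$ to $j'$. Pair each newly reached row with the column just before it. Since $H$ is induced, these pairs form a link from $j$ to $j'$. The equation $A_rx=0$ in (6) shows that its gain is at least $4\mu'/\mu$. In the same way, there is a link from $j'$ to $j$ with gain at least $4\mu/\mu'$. The two scores have product at least $4$.

Crossing $H$ takes $4L$ links. Hence, in one of the two directions, the product of their scores is at least $2^{4L}$. Let $j$ be the initial hub in that direction. Append the chosen route to $j$, followed by these $4L$ links.

The result is a pivot sequence, because $H$ is induced and its rows avoid $T\cup Q_j$. The final hub belongs to $X$. It is not a pivot column of the links in $H$, and it lies outside $T\cup Q_j$ because it meets a row of $H$. We have added at most $L+64Lq\le65Lq$ pivots, and the new scores have product at least $8^{-L}2^{4L}=2^L$.

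*Step 4. Repeating the extension.* Start with the empty sequence and any $j_0\in X$. We can perform the extension $\lfloor h/(65Lq)\rfloor\ge h/(130Lq)$ times while using at most $h$ pivots. By (14),

$$\Gamma^2\ge2^{h/(130q)}.$$

Since $h=\lfloor k/4\rfloor$ and $q=O(\log m/\log k)$, this proves (13). ∎

We now turn to the constants in [4]. Say that (3) *recovers supports of order $k$* if the following holds for every $k$-sparse $x$: with $y=\operatorname{sign}(Ax)$, $b=Bx$, and all sufficiently small $\alpha>0$, every solution of (3) has the support of $x$. How small $\alpha$ must be may depend on $x$.

The constant $\gamma$ arises as follows. Replacing the unit ball by a circumscribed polytope with unit normals $a^1,a^2,\dots$ turns (3) into the linear program

$$\min\sum_jt_j\quad\text{s.t. } -t\le z\le t,\ \ t\ge0,\ \ z\in F_\alpha(y),\ \ \langle a^i,b-Bz\rangle\le s\ \ \forall i,\ \ 0\le s\le\varepsilon. \tag{17}$$

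Let $\Theta$ be the set described by these constraints, the dual constraints, and equality of the two objective values ([4], (51)). Robinson's constant satisfies Hoffman's error bound ([4], Lemma 3): the Euclidean distance from any point to $\Theta$ is at most $\gamma$ times the $l_1$-norm of its constraint violations. We use only this property.

**Theorem 2.** *Let $m,n,k,\Lambda$ be as in Theorem 1, let $B$ be arbitrary, and let $\varepsilon>0$. Suppose that (3) recovers supports of order $k$. Then:*

*(i) for the data of some $k$-sparse signal, every circumscribed polytope, and all sufficiently small $\alpha$, we have $\gamma\ge\Lambda/m$;*

*(ii) if $C$ has full row rank, then $c\ge\Lambda$;*

*(iii) if $A$ has full row rank, then $\operatorname{cond}(A)\ge\Lambda/\sqrt{mn}$.*

**Proof.** Given a $k$-sparse $x$, rescale it so that $b=Bx$ satisfies $\|b\|_2<\varepsilon$. Let $\mathcal S(y)$ be the nonempty compact set of $l_1$-minimizers over $F_1(y)$. For small $\alpha$, all points of $\alpha\mathcal S(y)$ satisfy the noise constraint. Thus $\alpha\mathcal S(y)$ is the solution set of (3), and also the set of optimal $z$ in (17).

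Every point of $\mathcal S(y)$ therefore has the support of $x$. In particular, $A$ determines supports of order $k$. Taking $x$ from Lemma 2 and using Theorem 1, we obtain

$$\|z\|_\infty\ge\Lambda\ \text{ for }z\in\mathcal S(y),\qquad \|z\|_1\ge\Lambda\ \text{ for }z\in F_1(y). \tag{18}$$

For (i), take $(z,t,s)=(0,0,\varepsilon)$ with all dual variables zero. These dual variables are feasible, and both objective values vanish. Only the margin inequalities are violated, by a total of at most $m\alpha$. By (18), the distance to $\Theta$ is at least $\alpha\Lambda$. Hence $\gamma m\alpha\ge\alpha\Lambda$.

For (ii), the vector $z=C^T(CC^T)^{-1}(y^T,0)^T$ belongs to $F_1(y)$. Since the $\infty\to1$ norm is invariant under transposition, $\|z\|_1\le c$. Now apply (18).

For (iii), the vector $z=A^T(AA^T)^{-1}y$ belongs to $F_1(y)$ and satisfies $\|z\|_1\le\sqrt{mn}/\sigma_{\min}(A)$. Apply (18) and $\sigma_{\max}(A)\ge1$. ∎

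**Corollary 1.** *Fix $a>0$, let $n$ be sufficiently large in terms of $a$, and let $k\ge\log^{10}n$. Suppose that $A$ has full row rank and $\operatorname{cond}(A)\le n^a$. If (3) recovers supports of order $k$ for some $B$ and some $\varepsilon>0$, then $m=n$.*

**Proof.** As above, $A$ determines supports. If $m<n$, then Lemma 1 gives $m\ge k\ge m_0$. Theorem 2(iii) yields $n^{a+1}\ge\Lambda\ge\exp(\beta\log^9n)$, which fails for large $n$. ∎

The following example shows that the exponent in (13) cannot be improved. It also shows that Corollary 1 needs a polylogarithmic lower bound on $k$. Large girth was used for classical basis pursuit in [20], and it plays a similar role here.

**Theorem 3.** *Let $m$ be sufficiently large, $\log m\le k\le m^{1/200}$, and $n=k^2m$. There is a full-row-rank matrix $A\in\{0,1,-1\}^{m\times n}$ with $\operatorname{cond}(A)\le5k$ that determines supports of order $k$ and satisfies*

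$$\alpha_k(A)\ge\exp\Big(-47\,\frac{k\log k}{\log m}\Big). \tag{19}$$

*If also $k\log k\le10^{-4}\log^2m$, then for every $k$-sparse $x$ and every $\alpha>0$, all solutions of (3) with $l=0$ and $y=\operatorname{sign}(Ax)$ have the sign of $x$.*

**Proof.** Put $\eta=8\log k/\log m\le1/25$.

*Step 1. Constructing the support graph.* Include each edge independently with probability $k^2/m$. By Chernoff's bound, with probability tending to one, all column degrees are within a factor two of $k^2$ and all row degrees are within a factor two of $k^4$.

Consider subgraphs with $v\le2k$ vertices and $e\ge1$ edges such that $e-v\ge\eta e$. For given $v,e$, their expected number is at most

$$(2k^2m)^v(4k^2)^e(k^2/m)^e\le k^{7e}m^{v-e}\le k^{-e}.$$

The sum over $v<e$ tends to zero. We may thus fix a graph with the above degrees and no such subgraph.

Cycles of length at most $1/(2\eta)$ are vertex-disjoint. Otherwise, the union of two of them would have $e\le1/\eta\le2k$ and $e-v\ge1$. Delete one edge from each such cycle. The girth now exceeds $1/(2\eta)$, every column degree is at least $2k+1$, and every row degree is at least $k^4/3$. In particular, two columns share at most one row.

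*Step 2. Choosing the signs.* Give the edges independent uniform signs. Then $AA^T$ is a sum of independent positive semidefinite matrices, one for each column, of norm at most $\rho=2k^2$. Its expectation is diagonal, with least eigenvalue $\mu\ge k^4/3$. The matrix Chernoff inequality [21] states that

$$\Pr\big(\lambda_{\min}(AA^T)\le\mu/2\big)\le m\exp(-\mu/(8\rho)).$$

The right side is less than one for large $m$. Hence some signing has $\sigma_{\min}^2(A)\ge k^4/6$. The degree bounds give $\sigma_{\max}^2(A)\le4k^6$, so $\operatorname{cond}(A)\le5k$.

Let $x$ be nonzero and $k$-sparse, with support $S$ and measurements $y$. For $j\in S$, at most $k-1$ rows of $N(j)$ have measurement zero. For $j\notin S$, at least $k+1$ do. Thus $A$ determines supports. Each $j\in S$ also has a row avoiding $S\setminus\{j\}$. Hence the column submatrix $A_S$ is injective, and every point of $F_1(y)\cap\mathbb R^S$ has the sign of $x$.

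*Step 3. Calculating the margin.* Take a square submatrix of order at most $k$, and consider the components of its graph that contain a cycle. By the girth bound, there are at most $4\eta k$ of them. Their union satisfies $e-v\le\eta e\le4\eta k$. The binary cycle space therefore has dimension at most $8\eta k$.

Taking symmetric differences with one fixed perfect matching embeds the set of perfect matchings in the cycle space. So every minor of order at most $k$ has modulus at most

$$\Delta:=2^{8\eta k}\le\exp(45k\log k/\log m).$$

A nonsingular submatrix of order at most $k$ has a nonzero integer determinant, so the entries of its inverse are bounded by $\Delta$.

The polyhedron $F_1(y)\cap\mathbb R^S$ is nonempty and has a vertex. This vertex solves such a nonsingular system with right side in $\{0,\pm1\}^{|S|}$, so its $l_1$-norm is at most $k^2\Delta$. Since $k\ge\log m$, this proves (19).

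*Step 4. Recovering the sign.* By homogeneity, take $\alpha=1$. Let $p=\lfloor1/(8\eta)-1/2\rfloor$, so that the girth exceeds $4p+2$. Fix $z\in F_1(y)$ and a row $r$. Let $M_a$ be the sum of $|z_j|$ over the columns $j\notin S$ at distance $2a+1$ from $r$.

For $a<p$, each such column $j$ has at least $k$ rows at distance $2a+2$ that avoid $S$. Each of these rows annihilates $z$, so its other columns carry $l_1$-mass at least $|z_j|$. By the girth bound, no column is counted twice. Thus $M_{a+1}\ge kM_a$, and

$$|A_rz_{S^c}|\le M_0\le k^{-p}\|z_{S^c}\|_1, \tag{20}$$

where $z_{S^c}$ is $z$ with its entries in $S$ set to zero.

Let $\omega$ be the least $l_1$-norm on $F_1(y)\cap\mathbb R^S$. On this set the norm is the linear function $\langle\operatorname{sign}(x),z\rangle$. Linear programming duality gives a vector $w$ with

$$A_S^Tw=\operatorname{sign}(x_S),\qquad y_rw_r\ge0\ \ \forall r,\qquad y^Tw=\omega.$$

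We may take $w$ supported on linearly independent rows of $A_S$. Step 3 then gives $\|w\|_1\le k^2\Delta$. For every $z\in F_1(y)$, inequality (20) yields

$$\omega\le w^TAz\le\|z_S\|_1+k^{2-p}\Delta\|z_{S^c}\|_1.$$

If $k\log k\le10^{-4}\log^2m$, then $k^{2-p}\Delta\le k^{7/2}m^{0.0045-1/64}<1$ for large $m$. Any $z$ with $z_{S^c}\ne0$ then has $\|z\|_1>\omega$. All minimizers are therefore supported on $S$, and they have the sign of $x$ by Step 2. ∎

Deleting columns preserves support determination and cannot decrease the margin of these matrices. Theorems 1 and 3 thus give the following.

**Corollary 2.** *Let $m$ be sufficiently large, $\log^{10}m\le k\le m^{1/200}$, and $m<n\le k^2m$. The supremum of $\alpha_k(A)$ over all $m\times n$ matrices that determine supports of order $k$ is $\exp(-\Theta(k\log k/\log m))$.*

## 4. Conclusions

For large $m<n$ and $k\ge\log^{10}m$, exact support recovery from signs forces a margin of at most $\exp(-\Omega(k\log k/\log m))$. This exponent is attained in the range of Corollary 2. Consequently, when (3) recovers supports with $\varepsilon>0$ or $l=0$, no choice of sensing matrix makes $1/\alpha_k(A)$, $\gamma$, or $c$ polynomial in $m$.

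These results do not address approximate recovery of the direction or the case of exact linear measurements. Two questions remain open. The largest sparsity at which a well-conditioned matrix with $m<n$ can recover supports through (3) lies between the orders $\log^2n/\log\log n$ and $\log^{10}n$. The optimal margin is also undetermined when $n/m$ exceeds every fixed power of $k$.

## Data Availability

No data were used in this study.
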